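# A SHORT PROOF OF THE BIAS AND VARIANCE FORMULAS FOR LOCAL LIKELIHOOD DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Park, Kim and Jones found the pointwise small bandwidth bias and variance of the Eguchi–Copas local likelihood density estimators. We derive these from Taylor's formula and one identity, which says that the error of the fitted density is orthogonal to a shifted score. Their bias theorem is proved under its original hypotheses. Their variance theorem is proved when the density and the $p$-parameter model have $\max(2,p)$ continuous derivatives. The original asks for two, and an example with a signed kernel shows that two do not suffice when $p=3$. For smooth nondegenerate models whose local parameter converges, the argument also gives the leading bias term for every $p$.

*AMS 2000 subject classifications.* Primary 62G07; secondary 62G20.
*Key words and phrases.* Equivalent kernel, local likelihood, small bandwidth asymptotics, Wronskian.

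**1. Introduction.** A local likelihood density estimator fits a family $f(\cdot,\theta)$, $\theta\in\mathbb R^p$, to the observations near a point $x$ and reports the fitted density at $x$. Nearness is measured by a kernel with bandwidth $h$. The proposals of Copas (1995), Hjort and Jones (1996) and Loader (1996) belong to a class formulated by Eguchi and Copas (1998), who studied it for large $h$.

For small $h$, Loader (1996) treated log-polynomial families. Hjort and Jones [(1996), Section 4] allowed a general family. They found the bias for $p\le4$ by matching powers of $h$, conjectured that the pattern continues, and obtained the variance by heuristically replacing the score with monomials.

The theory for the whole class is due to Park, Kim and Jones (2002), henceforth PKJ. Its core is a variance theorem and a theorem that generates the bias expansion recursively. Their proofs, the only ones we know for this class, use separate moment matrices for the variance and convolution sums of Taylor coefficients for the bias. Further calculations show that the variance is the same across the class and extract the bias one value of $p$ at a time.

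We avoid these calculations by absorbing the correction term of the estimating equation into the score before expanding anything. The bias theorem then becomes a single Taylor expansion, valid under the hypotheses of PKJ. The variance theorem follows from a short lemma. For $p\le2$ we use their hypotheses, while for $p\ge3$ we assume $p$ derivatives where they assume two. The same lemma gives the leading bias for all $p$, under smoothness and nondegeneracy conditions and convergence of the local parameter. This confirms the Hjort–Jones conjecture for local likelihood under those conditions.

Several ingredients are borrowed. Weighted estimating equations and the reduction to monomials come from Hjort and Jones (1996), and PKJ already use the Wronskian matrix of the unshifted score. Equivalent kernels come from local polynomial regression [Ruppert and Wand (1994), Fan and Gijbels (1996)]. Gaining accuracy from orthogonality is the familiar device behind Gaussian quadrature and Galerkin methods.

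Section 2 contains the identity and the lemma. Section 3 states the results, with Theorems 1–3 numbered as in PKJ, and their proofs are in the Appendix. Section 4 explains why the variance theorem needs a stronger smoothness assumption. All results are pointwise and univariate.

**2. The estimating equation.** Let $X_1,\dots,X_n$ be independent with density $f$, fix $x$, and put $Y_i=(X_i-x)/h$. The kernel $K$ is bounded and symmetric, is supported in $[-B,B]$ and integrates to one. As in PKJ, it may take negative values. Write $f_\theta=f(\cdot,\theta)$, $u=\partial\log f_\theta/\partial\theta$ and

$$\langle g\rangle=\int K(y)g(x+hy)\,dy,\qquad a=\langle f_\theta\rangle .$$

A dot denotes differentiation in $\theta$, and $g^{(j)}$ is a derivative in the sample variable $t$. Indices start at $0$, and $e_j$ is the $j$th unit vector. Remainders involving $y$ are uniform over $|y|\le B$.

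The estimator is $f(x,\widehat\theta_n)$, where $\widehat\theta_n$ is a root of

$$\Psi_n(\theta)=\frac1n\sum_{i=1}^n\Big[K(Y_i)u(X_i,\theta)-\xi\{K(Y_i),ha\}\,h\langle uf_\theta\rangle\Big].$$

PKJ consider the unbiased equations in which $\xi$ is linear in its first argument, so that

$$\xi(y,v)=1-\gamma(v)+\gamma(v)y/v .$$

The function $\gamma$ is twice continuously differentiable near $0$, and $\gamma_0=\gamma(0)$.

Define the *shifted score*

$$w(t)=u(t,\theta)-\gamma(ha)\langle uf_\theta\rangle/a .$$

The shift does not depend on $t$. Since $\langle wf_\theta\rangle=\{1-\gamma(ha)\}\langle uf_\theta\rangle$, substituting for $\xi$ gives

$$h^{-1}\Psi_n(\theta)=\frac1{nh}\sum_{i=1}^nK(Y_i)w(X_i)-\langle wf_\theta\rangle .\tag{2.1}$$

Let $\theta_h$ be a root of $E\Psi_n(\theta)=0$. Unless stated otherwise, functions of $\theta$ are evaluated at $\theta_h$. With $\nu=f(\cdot,\theta_h)-f$, taking expectations in (2.1) yields

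$$\langle w\nu\rangle=0.\tag{2.2}$$

Put $z(y)=(1,y,\dots,y^{p-1})^\top$ and $N_0=\int Kzz^\top$. For $k\ge p$, the conditions $(\mathrm V_k)$ are as follows.

1. As $h\to0$, $\theta_h\to\theta_0$, and $f(x,\theta_0)>0$. We write $f_0=f(\cdot,\theta_0)$ and $u_0=u(\cdot,\theta_0)$.
2. The functions $f(\cdot)$ and $f(\cdot,\cdot)$ have $k$ continuous derivatives near $x$ and $(x,\theta_0)$, respectively.
3. The vectors $u_0(x),\dots,u_0^{(p-1)}(x)$ are linearly independent, $\gamma_0\ne1$, and $N_0$ is nonsingular.

Let $W$ be the matrix with columns $w^{(j)}(x)/j!$, $0\le j<p$. It converges to the nonsingular matrix

$$W_0=\big((1-\gamma_0)u_0(x),\ u_0^{(1)}(x),\ \dots,\ u_0^{(p-1)}(x)/(p-1)!\big).$$

With $D=\operatorname{diag}(1,h,\dots,h^{p-1})$, define

$$q(y)=D^{-1}W^{-1}w(x+hy),\qquad m_l=\frac1{l!}\int K(y)(hy)^l\nu(x+hy)\,dy,$$

and let $\|\nu\|=\sup_{|y|\le B}|\nu(x+hy)|$.

LEMMA 1. *Under $(\mathrm V_p)$:*

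(a) $q(y)=z(y)+o(1)$;

(b) $m_l=o(h^{p-1})\|\nu\|$ *for every* $l\ge0$;

(c) $\|\nu\|=O(h^p)$.

*Only* (c) *uses the nonsingularity of $N_0$.*

PROOF. Taylor's formula gives $W^{-1}w(x+hy)=z(hy)+o(h^{p-1})$, and (a) follows because $z(hy)=Dz(y)$. Integrating the same formula against $K(y)\nu(x+hy)$ and using (2.2) proves (b) for $l<p$. For $l\ge p$, (b) is immediate.

For (c), Taylor's formula gives $\nu(x+hy)=z(y)^\top b+O(h^p)$ for a vector $b$ depending on $h$. By (2.2) and (a),

$$0=\int K(y)q(y)\nu(x+hy)\,dy=\{N_0+o(1)\}b+O(h^p),$$

so $b=O(h^p)$. $\square$

**3. Theoretical properties.**

3.1. *Stochastic expansion.* The asymptotic bias is $f(x,\theta_h)-f(x)$, and the asymptotic variance is defined through

$$R_n=-(nh)^{1/2}\dot f(x,\theta_h)^\top\{E\dot\Psi_n(\theta_h)\}^{-1}\Psi_n(\theta_h).$$

Theorem 1 connects these quantities with the estimator. The later theorems do not depend on it.

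THEOREM 1. *Let $h\to0$. In each case below, a fixed neighborhood of $\theta_0$ contains a root of $\Psi_n$ with probability tending to one, and the expansions hold for any root $\widehat\theta_n$ in that neighborhood.*

(a) *Suppose that $nh\to\infty$, $\theta_h\to\theta_0$ and $f(x,\theta_0)>0$, and that $f(\cdot)$ and $f(\cdot,\cdot)$ are continuous at $x$ and $(x,\theta_0)$. Suppose also that $u$ and its first two $\theta$-derivatives are bounded near $(x,\theta_0)$, and that $h^{-1}E\dot\Psi_n(\theta_h)$ has a bounded inverse. Then*

$$\widehat\theta_n-\theta_h=-\{E\dot\Psi_n(\theta_h)\}^{-1}\Psi_n(\theta_h)+O_p\{(nh)^{-1}\},$$

$$f(x,\widehat\theta_n)=f(x,\theta_h)+(nh)^{-1/2}R_n+O_p\{(nh)^{-1}\}.$$

(b) *Suppose that $(\mathrm V_{p+3})$ holds and $nh^{2p-1}\to\infty$. Then the second expansion holds with remainder $O_p\{h^{2-p}(nh)^{-1}\}$, which is $o_p\{(nh)^{-1/2}\}$.*

Part (a) is the standard expansion that PKJ state without proof. We have made explicit the nonsingularity condition that they invoke in their Section 2.

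Part (a) does not reach models satisfying $(\mathrm V_p)$ with $p\ge2$, for which the limiting Jacobian has rank one. The assumption in PKJ that the limiting equation has a unique root also fails there, since every $\theta$ with $f(x,\theta)=f(x)$ is a root. Part (b) is a substitute for that case.

3.2. *Asymptotic variance.* Let $\mu_j=\int y^jK(y)\,dy$, $\mu=\int Kz$ and $M_0=\int K^2zz^\top$. The equivalent kernel is

$$L=K\ell,\qquad \ell(y)=e_0^\top N_0^{-1}z(y).$$

THEOREM 2. *Under $(\mathrm V_k)$ with $k=\max(2,p)$,*

$$\operatorname{var}(R_n)\to f(x)\int L^2=f(x)\,e_0^\top N_0^{-1}M_0N_0^{-1}e_0 .$$

This is Corollary 1 of PKJ. Their Theorem 2 gives the limit as $f(x)e_0^\top N^{-1}MN^{-1}e_0$, where

$$N=N_0-\gamma_0\mu\mu^\top,\qquad M=\int K^2(z-\gamma_0\mu)(z-\gamma_0\mu)^\top .$$

To compare the two, let $T=I-\gamma_0\mu e_0^\top$, whose determinant is $1-\gamma_0$. Then $N=TN_0=N_0T^\top$ and $M=TM_0T^\top$. Hence $N$ is nonsingular exactly when $N_0$ is, and $N^{-1}MN^{-1}=N_0^{-1}M_0N_0^{-1}$.

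3.3. *Asymptotic bias.* PKJ write the equation for $\theta_h$ as $F=0$, where

$$F=a\langle u\nu\rangle-\gamma(ha)\langle\nu\rangle\langle uf_\theta\rangle .$$

In our notation, $F=a\langle w\nu\rangle$. When $\theta_h$ has a Taylor expansion in $h$, let $\nu_i(t)$ be the coefficient of $h^i$ in $\nu(t)$, and put

$$A_{s,l}=\sum_{i=0}^{s-l}\frac{\nu_i^{(s-l-i)}(x)\,\mu_{s-i}}{l!\,(s-l-i)!},\qquad 0\le l\le s .$$

(PKJ also write $\zeta_{1,s}$ for $A_{s,0}$.) Their condition $\mathcal C_r$ is that $A_{s,l}=0$ whenever $s<r$.

THEOREM 3. *Let $r\ge1$, and let $\theta_h$ be any curve with a Taylor expansion of order $r$ at $h=0$ and $f(x,\theta_0)>0$. Suppose that $f(\cdot)$, $f(\cdot,\cdot)$ and $u$ have $r$ continuous derivatives near $x$ and $(x,\theta_0)$. If $\mathcal C_r$ holds, then $F=c_rh^r+o(h^r)$, where*

$$c_r=f(x)\Big\{(1-\gamma_0)A_{r,0}u_0(x)+\sum_{l=1}^rA_{r,l}u_0^{(l)}(x)\Big\}.$$

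COROLLARY 1. *Suppose that $(\mathrm V_r)$ holds for some $r\ge p$ and that the root $\theta_h$ has a Taylor expansion of order $r$. Then $A_{s,l}=0$ for $s\le\min(r,2p-1)$. For $s\le p$ this is true even if $N_0$ is singular. In particular, $\mathcal C_{p+1}$ holds.*

This contains Corollary 2 of PKJ, who go on to solve the equations $c_r=0$ for $p=1,\dots,4$. The leading bias can instead be found directly, without assuming any expansion of $\theta_h$.

THEOREM 4. *For even $p$, let $k=p$ and $\lambda=0$. For odd $p$, let $k=p+1$ and $\lambda=e_{p-1}^\top W_0^{-1}u_0^{(p)}(x)/p!$. Under $(\mathrm V_k)$,*

$$f(x,\theta_h)-f(x)=h^k\left\{\frac{(f-f_0)^{(k)}(x)}{k!}+\lambda\frac{(f-f_0)^{(k-1)}(x)}{(k-1)!}\right\}\int y^kL(y)\,dy+o(h^k).$$

The integral equals $\mu_2$ for $p=1,2$ and $-(\mu_2\mu_6-\mu_4^2)/(\mu_4-\mu_2^2)$ for $p=3,4$. When $p=1$, $\lambda=u_0^{(1)}(x)/\{(1-\gamma_0)u_0(x)\}$. We thus recover the formulas of PKJ for $p=1,2,4$. For $p=3$ we obtain the explicit formula (4.2) of Hjort and Jones (1996), now for the whole class. The implicit version in PKJ is the relation $A_{4,0}=0$.

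**4. Discussion.**

4.1. *Smoothness in the variance theorem.* The conditions (V) of PKJ require only two derivatives of $f(\cdot)$ and $f(\cdot,\cdot)$, together with $p$ derivatives of $u_0$. This does not control the term $\langle\dot w\nu\rangle$ in (A.1) below, as the following example shows.

Take $x=0$, $\gamma\equiv0$ and $p\in\{3,5\}$, and let $\sigma$ be the last coordinate of $\theta$. Near the origin set

$$\log f(t,\theta)=\theta^\top z(t)+\rho(t,\sigma),\qquad f(t)=f(t,0)-t|t|^{6/5},$$

where $\rho=t(t^2+\sigma^2)^{6/5}$ if $p=3$ and $\rho=\sigma^2t^5$ if $p=5$. Complete these functions to densities away from $t=0$. Both are twice continuously differentiable, and $u(t,0)=z(t)$.

Distinct powers of $|y|$ are linearly independent, so we may choose a signed kernel with $K(0)=\mu_0=1$, $\mu_{p-1}=-1$, $\mu_{2p-2}=2$, all other $\mu_j$ with $0<j<2p-2$ equal to zero, and

$$\int K|y|^{16/5}=\int K|y|^{26/5}=0,\qquad\int K|y|^{18/5}=\int K|y|^{36/5}=1 .$$

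Then $\theta_h=0$ solves (2.2) for all small $h$, $N_0$ is nonsingular, and the conditions (V) hold. (Uniqueness of the root is not among those conditions, and we do not claim it.)

Here $W=U=I$, and the matrix in (A.2) is

$$J=N_0+o(1)+\Lambda e_{p-1}e_{p-1}^\top,$$

with $\Lambda=\tfrac{12}5h^{-2/5}$ for $p=3$ and $\Lambda=2h^{-4/5}$ for $p=5$. Since $\Lambda\to\infty$, $J^{-1}$ tends to the inverse of the leading $(p-1)\times(p-1)$ block of $N_0$, bordered by zeros. The first row of this limit is $e_0^\top$, so (A.3) gives $\operatorname{var}(R_n)\to\int K^2$. But $\ell(y)=2+y^{p-1}$, so the claimed limit $\int L^2$ is at least $4\int K^2$.

Smoothness of the model can partly replace smoothness of $f$. Suppose that $p\ge2$, that $f(\cdot,\cdot)$ has $p+2$ continuous derivatives and that $f$ has only $p-2$. The proof of Lemma 1 then gives $\|\nu\|=o(h^{p-2})$ and $m_l=O(h^p)\|\nu\|$. Expanding $\dot w$ with remainder $O(h^p)$ gives $\langle\dot w\nu\rangle=o(h^{2p-2})$, and the rest of the proof of Theorem 2 is unchanged. For smooth models, therefore, two derivatives of $f$ suffice when $p\le4$. The example shows that they do not when $p=5$.

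4.2. *The role of $\gamma$.* The limit in Theorem 2 does not involve $\gamma$. For a given $\theta_0$, it enters Theorem 4 only by rescaling the first column of $W_0$, which changes only the first row of $W_0^{-1}$. The leading bias can thus depend on $\gamma_0$ only when $p=1$.

## APPENDIX

PROOF OF THEOREM 2. Differentiating (2.1) gives

$$H:=-h^{-1}E\dot\Psi_n(\theta_h)=\langle wu^\top f_\theta\rangle+\langle\dot w\nu\rangle .\tag{A.1}$$

The matrix $\dot w-\dot u$ is bounded and does not depend on $t$. For $p\ge2$, Taylor's formula and Lemma 1(b), (c) give

$$\langle\dot w\nu\rangle=\sum_{l=0}^{p-2}\dot w^{(l)}(x)m_l+o(h^{p-2})\|\nu\|=o(h^{2p-2}).$$

For $p=1$ the same bound follows from $\|\nu\|=O(h)$.

Form $U$ from $u$ as $W$ was formed from $w$. As in Lemma 1(a), $D^{-1}U^{-1}u(x+hy)=z(y)+o(1)$, and its value at $y=0$ is exactly $e_0$. Also $D^{-1}=O(h^{1-p})$, and $f_\theta(x+hy)\to f(x)>0$ by Lemma 1(c). Hence

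$$J:=D^{-1}W^{-1}H(D^{-1}U^{-1})^\top\to f(x)N_0 .\tag{A.2}$$

Since $\dot f=f_\theta u$, the definition of $R_n$ together with (2.1) and (2.2) gives

$$R_n=(nh)^{-1/2}\sum_{i=1}^n\{L_h(Y_i)-EL_h(Y_i)\},\qquad L_h=f(x,\theta_h)\,e_0^\top J^{-1}q\,K .\tag{A.3}$$

By (A.2) and Lemma 1(a), $L_h\to L$ uniformly. Therefore

$$\operatorname{var}(R_n)=\int L_h^2(y)f(x+hy)\,dy-h\Big\{\int L_h(y)f(x+hy)\,dy\Big\}^2\to f(x)\int L^2.\qquad\square$$

PROOF OF THEOREM 3 AND COROLLARY 1. Insert the expansion

$$\nu(x+hy)=\sum_{i+j\le r}\nu_i^{(j)}(x)h^{i+j}y^j/j!+o(h^r)$$

into the definition of $m_l$. This shows that the $A_{s,l}$ are the Taylor coefficients of $m_l$:

$$m_l=\sum_{s=l}^rA_{s,l}h^s+o(h^r),\qquad0\le l\le r.\tag{A.4}$$

Under $\mathcal C_r$ we have $m_l=A_{r,l}h^r+o(h^r)$. Also $\nu_0(x)=A_{0,0}=0$, so $a\to f(x)$. Expanding $w$ about $x$ gives

$$F=a\langle w\nu\rangle=a\sum_{l=0}^rw^{(l)}(x)m_l+o(h^r).$$

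The theorem follows because $w(x)\to(1-\gamma_0)u_0(x)$ and $w^{(l)}(x)\to u_0^{(l)}(x)$ for $l\ge1$.

For the corollary, Lemma 1(b), (c) give $m_l=o(h^{2p-1})$, and we compare with (A.4). If $N_0$ is singular, (b) still gives $\nu_0(x)=\lim m_0=0$. Since $\theta_h-\theta_0=O(h)$, it follows that $\|\nu\|=O(h)$, and then (b) gives $m_l=o(h^p)$. $\square$

PROOF OF THEOREM 4. We have $\int Lz^\top=e_0^\top$, and $\ell$ is even because $K$ is symmetric. Thus $\int L=1$ and $\int y^jL=0$ for $0<j<k$.

Write $\ell(y)=\sum_{j<p}\ell_jy^j$ and $\ell_{-1}=0$. Then

$$(1+h\lambda y)\ell(y)=\sum_{j<p}(\ell_j+h\lambda\ell_{j-1})q_j(y)+o(h^{k-p}).$$

For even $p$ this is Lemma 1(a). For odd $p$, one more Taylor term gives $q(y)=z(y)+h\lambda y^pe_{p-1}+o(h)$, and the identity follows on comparing powers of $y$.

Integrate it against $K(y)\nu(x+hy)$. By (2.2) and Lemma 1(c),

$$\int L(y)(1+h\lambda y)\nu(x+hy)\,dy=o(h^k).$$

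Expanding $t\mapsto(1+\lambda t)\nu(x+t)$ to order $k$, the left side equals

$$\nu(x)+h^k\left\{\frac{\nu^{(k)}(x)}{k!}+\lambda\frac{\nu^{(k-1)}(x)}{(k-1)!}\right\}\int y^kL(y)\,dy+o(h^k).$$

Finally, $\nu^{(j)}(x)\to-(f-f_0)^{(j)}(x)$ for $j\le k$. $\square$

PROOF OF THEOREM 1. Put $\varepsilon=(nh)^{-1/2}$. In each case we rewrite $\Psi_n=0$ as $G(\tau)=0$, with $\tau=0$ at $\theta_h$. We show that, with probability tending to one, throughout a fixed neighborhood of $\theta_0$,

$$|G(\tau)-G(0)+\Gamma\tau|\le C\delta(|\tau|+Z).\tag{A.5}$$

Here $C$ is a constant, $\Gamma=-EG'(0)$ has a bounded inverse, $G(0)$ and $Z$ are $O_p(\varepsilon)$, and $\delta=\delta(\tau)$ is specified below.

In case (a), take $\tau=\theta-\theta_h$, $G=\Psi_n/h$, $\delta=|\tau|$ and $Z=|G'(0)+\Gamma|$. The orders of $G(0)$ and $Z$ follow from (2.1) and Chebyshev's inequality. The second derivatives of $G$ are at most a constant times $1+(nh)^{-1}\sum|K(Y_i)|$, which is below a fixed constant with probability tending to one. Taylor's formula gives (A.5).

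In case (b), use the coordinates $\eta=(f_\theta^{(j)}(x)/j!)_{j<p}$. Their Jacobian is nonsingular at $\theta_0$, by Leibniz's rule applied to $\dot f=f_\theta u$. Let $\eta_h$ correspond to $\theta_h$, and put $\Delta=\eta-\eta_h$, $\tau=D\Delta$ and $\delta=h|\Delta|$. Define $W_\theta$ and $q_\theta$ as before, but at a general $\theta$, and set

$$G=h^{-1}D^{-1}W_\theta^{-1}\Psi_n=Qq_\theta-\int K(y)q_\theta(y)(f_\theta-f)(x+hy)\,dy,$$

where $Qg=(nh)^{-1}\sum_i\{(Kg)(Y_i)-E(Kg)(Y_i)\}$. Thus $G(0)=Qq=O_p(\varepsilon)$. Taylor's formula with integral remainder gives

$$q_\theta(y)=z(y)+hr_1(y,\eta),\qquad f_\theta(x+hy)=z(y)^\top D\eta+h^pr_2(y,\eta).$$

The functions $r_1,r_2$, their first two $\eta$-derivatives and $\partial^2r_1/\partial y\,\partial\eta$ are bounded uniformly in $h$.

Writing $g(y)=g(-B)+\int_{-B}^yg'$ shows that $|Qg|\le Z(\sup|g|+\sup|g'|)$, where

$$Z=|Q1|+\int_{-B}^B|Q1_{(v,\infty)}|\,dv,\qquad EZ=O(\varepsilon).$$

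Hence $|Q(q_\theta-q)|\le C\delta Z$. In the integral term of $G$, substitute

$$q_\theta=q+h\{r_1(y,\eta)-r_1(y,\eta_h)\},\qquad f_\theta-f=\nu+z^\top\tau+h^p\{r_2(y,\eta)-r_2(y,\eta_h)\}.$$

Using (2.2), $\|\nu\|=O(h^p)$ and $h^p|\Delta|\le h|\tau|$, the integral becomes

$$\Gamma\tau+O(h|\Delta||\tau|+h^p|\Delta|^2)=\Gamma\tau+O(\delta|\tau|),\qquad\Gamma=N_0+O(h).$$

This proves (A.5).

In either case, shrink the neighborhood so that $C\delta\|\Gamma^{-1}\|\le1/2$, and let $\varrho=2|\Gamma^{-1}G(0)|+Z=O_p(\varepsilon)$. By (A.5),

$$|\tau+\Gamma^{-1}G(\tau)|\le(\varrho+|\tau|)/2 .$$

The ball $|\tau|\le\varrho$ lies in the neighborhood with probability tending to one, because $\varepsilon\to0$ in case (a) and $h^{1-p}\varepsilon\to0$ in case (b). Brouwer's theorem gives a root in this ball, and the last inequality puts every root $\widehat\tau$ of the neighborhood in it. Another use of (A.5) gives

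$$\widehat\tau=\Gamma^{-1}G(0)+O_p(\delta\varepsilon),$$

where $\delta=O_p(\varepsilon)$ in case (a) and $\delta=O_p(h^{2-p}\varepsilon)$ in case (b).

In case (a) this is the first expansion, and Taylor's formula for $f(x,\cdot)$ gives the second. In case (b), $f(x,\widehat\theta_n)-f(x,\theta_h)=e_0^\top\widehat\tau$ exactly. The variable $R_n$ is unchanged by reparametrization. Since $E\Psi_n(\theta_h)=0$, it is also unchanged when $\Psi_n$ is multiplied by a smooth nonsingular matrix function of $\theta$. Hence $e_0^\top\Gamma^{-1}G(0)=\varepsilon R_n$. $\square$
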